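# The Exact Equity–Equality Frontier of Artificial Currency Incentives in Repeated Weighted Singleton Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artificial currencies can lead selfish users to share congested resources efficiently without favoring the wealthy. For a continuum of weighted users and two resources, Pedroso, Agazzi, Heemels, and Salazar designed prices aimed at equity and at equality, and proved approximate efficiency from specially chosen initial wallets. In their model, we determine the whole trade-off between equity and equality among allocations that converge to a given system optimum. The optimum is assumed to use all resources, at distinct latencies. The least inequality is attained by making average latency a clipped *cubic* function of the weight. The clipped linear function previously taken to be optimal can be worse by an unbounded factor. Provided that users avoid weakly dominated choices, time-invariant prices attain every point of the frontier, with exact efficiency in the limit, from *every* initial distribution of the currency. No central planner does better. The frontier theorem extends to any number of resources if the weight distribution has no atoms and each weight may be restricted to two resources. Finally, for two resources, we give a threshold that decides, except at its boundary, whether convergence survives dominated choices.

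## I. Introduction

Roads, charging stations, and computing services are used repeatedly by people who load them to different extents. A repeated weighted congestion game describes this situation: each user has a weight, and the latency of a resource grows with the total weight on it. Selfish choices are generally inefficient, and monetary tolls correct them at the expense of users with low income.

An artificial currency (AC) that cannot be bought or traded offers an alternative [2], [3]. Users earn it on slow resources and spend it on fast ones, so they take turns. For two resources and equal weights, Salazar et al. [4] proved global convergence to the system optimum (SO) under commensurate prices, assuming that one resource is faster at *every* flow. They conjectured that this assumption can be removed. Prices for more resources were computed numerically in [5]. A later token economy [6] obtains global convergence in a different model, where users revise their policies by evolutionary dynamics. To our knowledge, none of these works optimizes latency per unit weight.

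Pedroso et al. [1] introduced weights and separated two notions of fairness. *Equity* asks for equal average latency, and *equality* asks for equal average latency per unit weight. Their Theorems 2 and 3 give one pricing policy for each notion. Both theorems concern two resources, bound the limiting price of anarchy by $1+\epsilon$, and hold for *some* initial AC distribution. Convergence from other initial conditions is reported only as an observation [1, Remark 1]. Moreover, as we show, the inequality targeted in their Theorem 3 is in general not the minimum.

*Statement of Contributions:* Our main result, Theorem 3, identifies the Pareto frontier of inequity and inequality over all allocation sequences that converge to the SO. It attains every point with time-invariant prices, exactly in the limit and from every initial condition, along all equilibria in undominated strategies. For two resources, the prices belong to the class used in [1]. For more resources, we require atomless weights and allow infinite prices. With bounded initial wallets and twice continuously differentiable latencies, both fairness metrics converge at rate $O(\log t/t)$. Theorem 4 treats dominated equilibria for two resources. Together, these results settle the conjecture of [4] for the decision model of [1]: it holds for undominated equilibria and can fail for arbitrary ones.

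*Organization:* Section II sets up the model, Section III states the results, and Section IV gives exactly solvable examples. Section V concludes, and the Appendix contains the proofs.

*Notation:* We write $e_r$ for the $r$th unit vector and $\Sigma$ for the probability simplex in $\mathbb R^m$. We set $z^+=\max\{z,0\}$ and $[z]_a^b=\min\{b,\max\{a,z\}\}$. Statements about players hold almost surely (a.s.).

## II. Problem Statement

We use the model of [1], with $m\ge2$ resources. Players are points of $[0,1]$ with Lebesgue measure, so their attributes are random variables. Each player has a weight $W>0$ with $\mathbb E[W]<\infty$, and we write
$$\tilde{\mathbb E}[Z]:=\mathbb E[WZ]/\mathbb E[W].$$

Participation at times $t=0,1,\dots$ is given by i.i.d. Bernoulli variables $P_t$ with mean $\rho\in(0,1)$. Urgencies $U_t\ge0$ are i.i.d., with continuous distribution function and finite mean $\bar u$. The initial wallet $K_0\ge0$ is arbitrary and may depend on $W$. The sequence $(P_t)$, the sequence $(U_t)$, and the pair $(W,K_0)$ are mutually independent.

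An outcome $A_t$ assigns a resource to each participant and $0$ to everyone else. Outcomes do not anticipate: $(P_s,U_s)_{s>t}$ is independent of the history up to time $t$. The flow $x^t$ has entries $x^t_r=\tilde{\mathbb E}[\mathbf 1\{A_t=r\}]$ and lies in $\rho\Sigma$. Resource $r$ has a continuous, strictly increasing latency $l_r:[0,1]\to[0,\Lambda]$, and $l(x):=(l_r(x_r))_r$.

### A. Artificial Currency Mechanism

A pricing policy is a Borel map $p:\mathbb R_{>0}\to(\mathbb R\cup\{+\infty\})^m$. A participant can afford resource $r$ if $K_t\ge p_r(W)$, and choosing it gives $K_{t+1}=K_t-p_r(W)$. Nonparticipants pay nothing. An infinite price closes a resource to a given weight. We use such prices only when $m\ge3$.

### B. Players' Decision Model

Let $T$ be the planning horizon and $\tau=\rho T$. Facing a latency vector $l$, a participant assigns to an affordable resource $r$ the cost
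$$c^r=\min_{y\in\Sigma}\left\{U_tl_r+\bar u\tau\,y^\top l\;:\;K_t-p_r(W)-\tau\,y^\top p(W)\ge0\right\},\tag{1}$$
with the convention $0\cdot\infty=0$.

### C. Efficiency

**Definition 1.** An outcome is a *Nash equilibrium* (NE) if almost every participant chooses an affordable resource that minimizes (1) at $l=l(x^t)$. A choice is *dominated* if another affordable choice costs no more for every $l\in\mathbb R^m_{\ge0}$ and less for some $l$. An NE is *undominated* if almost no player makes a dominated choice.

Let $C:\rho\Sigma\to\mathbb R_{>0}$ be a continuous societal cost, and fix a minimizer $x^\star$, the SO. The price of anarchy $\mathrm{PoA}_t$ is the supremum of $C(x^t)/C(x^\star)$ over the undominated NE at time $t$. The denominator is the one used in the proofs of [1].

### D. Fairness: Equality and Equity

Let $N_t=\sum_{s\le t}P_s$. Let $L_t$ be a player's average latency over these $N_t$ participations, with $L_t=0$ if $N_t=0$. Inequity and inequality are defined by
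$$\mathrm{InEqt}_t^2=\operatorname{Var}[L_t],\qquad \mathrm{InEql}_t^2=\operatorname{Var}[L_t/W].$$
Whenever inequality is involved, we assume $\mathbb E[W^{-2}]<\infty$. This is weaker than the assumption in [1] that $W$ is bounded above and away from zero.

### E. Artificial Currency Pricing Policy Design Problem

**Problem 1.** Given $\alpha\in[0,1]$, find prices under which $x^t\to x^\star$ and the limit of $\alpha\,\mathrm{InEqt}_t^2+(1-\alpha)\,\mathrm{InEql}_t^2$ exists and is as small as possible.

The cases $\alpha=1$ and $\alpha=0$ are the two design problems of [1]. If $C$ has a unique minimizer, then $x^t\to x^\star$ is equivalent to $C(x^t)/C(x^\star)\to1$.

## III. Pricing Policy Design

Put $\lambda=l(x^\star)$, $\nu=x^\star/\rho$, and $\bar\lambda=\lambda^\top\nu$. As in [1], we assume that $\nu_r>0$ for all $r$ and that $\lambda_1<\dots<\lambda_m$.

A *feasible profile* is a function $f(w)=\lambda^\top\pi(w)$, where $\pi:\mathbb R_{>0}\to\Sigma$ is Borel and $\tilde{\mathbb E}[\pi(W)]=\nu$. It prescribes an average latency to each weight. Let $\mathcal L$ be the convex set of feasible profiles, identified when they agree a.s. For $m=2$, it consists of the functions with values in $[\lambda_1,\lambda_2]$ and $\tilde{\mathbb E}[f(W)]=\bar\lambda$.

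A *pair policy* assigns to each weight, in a Borel way, two resources $a<b$ and a number $q\in[0,1]$. Its prices are
$$p_a=1-q,\qquad p_b=-q,\qquad p_r=+\infty\quad(r\ne a,b).$$
It *realizes* $f$ if $\pi=qe_a+(1-q)e_b$ satisfies $\tilde{\mathbb E}[\pi(W)]=\nu$ and $\lambda^\top\pi(W)=f(W)$. Scaling the prices is equivalent to rescaling $K_0$, so this normalization loses nothing.

### A. Well-posedness

Under a pair policy, call a player *willing* at time $t$ if
$$P_t=1,\qquad K_t\ge1-q,\qquad U_t>\bar u\,\gamma(K_t),$$
where $\gamma(k):=[(\tau+1)(1-q)-k]_0^1$. This is the threshold rule of [1], [4], in our normalization.

**Theorem 1.** *Under a pair policy, an undominated NE exists at each time, and all undominated NE at that time have the same flow. They are exactly the outcomes in which unwilling participants choose $b$ and willing participants choose a fastest resource in $\{a,b\}$.*

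Call a flow *ordered* if $l_1(x_1)<\dots<l_m(x_m)$. An NE with an ordered flow is automatically undominated (Lemma 2 in the Appendix). Since [1] considers only sequences of ordered NE, our refinement excludes none of the trajectories studied there. It also admits trajectories on which latencies tie or change order.

### B. Design for Equity

We first show that prices can implement every feasible profile. Equity is the case of a constant profile.

**Lemma 1.** *If $m=2$, or if the law of $W$ has no atoms, every $f\in\mathcal L$ is realized by a pair policy. For $m=2$, the policy is*
$$p_r(w)=\frac{f(w)-\lambda_r}{\lambda_2-\lambda_1},\qquad r=1,2.\tag{2}$$

**Theorem 2.** *Let a pair policy realize $f$. For every $K_0$ and every sequence of undominated NE, the following hold.*

1. *$x^t\to x^\star$, $\mathrm{PoA}_t\to1$, and $L_t\to f(W)$ a.s. Hence $\mathrm{InEqt}_t^2\to\operatorname{Var}[f(W)]$ and $\mathrm{InEql}_t^2\to\operatorname{Var}[f(W)/W]$.*
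2. *If $\tilde{\mathbb E}[K_0]<\infty$, then $\|x^t-x^\star\|_1=O(t^{-1/2})$.*
3. *If $K_0$ is bounded and the latencies are twice continuously differentiable, then $\mathrm{InEqt}_t$ and $\mathrm{InEql}_t$ are within $O(\log t/t)$ of their limits.*

The constant profile $\bar\lambda$ is feasible, with $\pi\equiv\nu$. For two resources, the prices $(\nu_2,-\nu_1)$ therefore give $\mathrm{PoA}_t\to1$ and $\mathrm{InEqt}_t\to0$ from every initial condition, whether or not their ratio is rational. This removes both the $\epsilon$ and the special initialization from [1, Theorem 2].

### C. Design for Equality

For $f\in\mathcal L$, define
$$J_\alpha(f)=\alpha\operatorname{Var}[f(W)]+(1-\alpha)\operatorname{Var}[f(W)/W].$$
The next theorem solves Problem 1 for every $\alpha$.

**Theorem 3.** *Suppose that $m=2$ or that the law of $W$ has no atoms. Let $\alpha\in[0,1]$.*

1. *$J_\alpha$ has a unique minimizer $f_\alpha$ in $\mathcal L$. With $u=\mathbb E[f_\alpha(W)]$ and $v=\mathbb E[f_\alpha(W)/W]$, there are constants $c_1\ge\dots\ge c_{m-1}$ such that*
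$$f_\alpha(w)=\lambda_1+\sum_{r=1}^{m-1}\Big([z_r(w)]_{\lambda_r}^{\lambda_{r+1}}-\lambda_r\Big),\qquad z_r(w)=\frac{\alpha uw^2+(1-\alpha)vw+c_rw^3}{\alpha w^2+1-\alpha}.\tag{3}$$
*For $m=2$, conversely, any $f$ of the form (3) with $\mathbb E[f(W)]=u$, $\mathbb E[f(W)/W]=v$, and $\tilde{\mathbb E}[f(W)]=\bar\lambda$ equals $f_\alpha$.*

2. *There is a pair policy under which, for every $K_0$ and every sequence of undominated NE,*
$$x^t\to x^\star,\quad \mathrm{PoA}_t\to1,\quad \mathrm{InEqt}_t^2\to\operatorname{Var}[f_\alpha(W)],\quad \mathrm{InEql}_t^2\to\operatorname{Var}[f_\alpha(W)/W].$$

3. *Every sequence of outcomes with $x^t\to x^\star$, including centrally imposed ones, satisfies*
$$\liminf_{t\to\infty}\big(\alpha\,\mathrm{InEqt}_t^2+(1-\alpha)\,\mathrm{InEql}_t^2\big)\ge J_\alpha(f_\alpha).$$

*Among the limits of $(\mathrm{InEqt}_t,\mathrm{InEql}_t)$ along such sequences, the Pareto-minimal ones are exactly those in part 2, as $\alpha$ ranges over $[0,1]$.*

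For two resources, the profile of least inequality is thus
$$f_0(w)=\big[vw+c_1w^3\big]_{\lambda_1}^{\lambda_2}.\tag{4}$$
Its prices (2) are finite and continuous in $w$. They depend on neither the urgency distribution, the horizon, nor the initial wallets.

**Remark 1.** The equality design of [1] targets $f^{\rm lin}(w)=[\theta w]_{\lambda_1}^{\lambda_2}$, with $\theta$ chosen for feasibility. Suppose that the event $\lambda_1<\theta W<\lambda_2$ has positive probability and that $W$ is not constant on it. Then $f^{\rm lin}=f_0$ forces $c_1=0$ and $v=\theta$. By Theorem 3, $f^{\rm lin}$ is therefore optimal if and only if $\mathbb E[f^{\rm lin}(W)/W]=\theta$, that is,
$$\mathbb E[(\lambda_1/W-\theta)^+]=\mathbb E[(\theta-\lambda_2/W)^+].$$
This holds when no clipping occurs, and it fails whenever clipping occurs on one side only.

### D. Dominated Equilibria

Let $m=2$. If the latencies never tie, every flow is ordered and every NE is undominated. Otherwise, there is a unique flow $\bar x$ with $l_1(\bar x_1)=l_2(\bar x_2)$, and $\bar x_1>x_1^\star$. It was noted in [4, Lemma IV.2] that an equilibrium at $\bar x$ may coexist with an ordered one. We now determine when it persists.

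Define the *free wallet* $K'_t$ as the wallet a player would hold if she started from $K_0$ and chose $a$ exactly when willing at her current balance. Put
$$\sigma=\limsup_{t\to\infty}\tilde{\mathbb E}\big[P_t\mathbf 1\{K'_t\ge1-q\}\big].$$

**Theorem 4.** *Let $m=2$, suppose that $\bar x$ exists, and let a pair policy realize $f$. Consider any sequence of NE, dominated or not.*

1. *If $\sigma<\bar x_1$, the conclusions of Theorem 2 hold, and the NE is unique at all sufficiently large times.*
2. *If $\sigma>\bar x_1$, an NE with flow $\bar x$ exists at infinitely many times. Selecting it whenever it exists prevents convergence to $x^\star$.*

## IV. Numerical Results

All values below come from exact calculation. Take
$$\rho=\tfrac34,\qquad l_1(x)=(2x/\rho)^2,\qquad l_2(x)=1+2x/\rho,\qquad C(x)=x^\top l(x).$$
Then $\nu=(1/2,1/2)$, $\lambda=(1,2)$, and $\bar x_1=\rho(\sqrt{13}-1)/4\approx0.651\rho$.

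**Three weights.** Let $W$ be uniform on $\{1,2,3\}$. The constants $v=201/266$ and $c_1=-5/266$ in (4) satisfy the sufficient conditions of Theorem 3. The resulting profile improves on $f^{\rm lin}$ in both metrics.

| Profile | Values at $w=1,2,3$ | Inequity | Inequality |
|---|---|---|---|
| $f_1$ (equity) | $3/2,\ 3/2,\ 3/2$ | $0$ | $0.425$ |
| $f_0$ (equality) | $1,\ 181/133,\ 234/133$ | $0.310$ | $0.177$ |
| $f^{\rm lin}$ of [1] | $1,\ 16/13,\ 24/13$ | $0.357$ | $0.181$ |

**An unbounded gap.** For $0<\epsilon\le1/2$, let $W$ take the values $1,2,\epsilon^{-2}$ with probabilities $\frac{1-\epsilon}2,\frac{1-\epsilon}2,\epsilon$. The profile $f^{\rm lin}$ takes the values $1,\ 1,\ \frac32+\frac34\epsilon(1-\epsilon)$. The two light classes alone give
$$\operatorname{Var}[f^{\rm lin}(W)/W]\ge(1-\epsilon)/16.$$
The profile with values $1,\ 2,\ \frac32-\frac14\epsilon(1-\epsilon)$ is also feasible, and its corresponding variance is at most $\epsilon(1-\epsilon)$. The inequality of $f^{\rm lin}$ is therefore at least $1/(4\sqrt\epsilon)$ times the optimum.

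**Both sides of the threshold.** Take the equity prices, so $q=1/2$. Let $K_0=0$, and let $U_t$ be uniform on $[0,2]$. The free wallet is a lazy birth–death chain on $0,\frac12,1,\dots$

For $T=1$, its stationary law is $(13,16,3)/32$. Hence $\sigma=\frac{19}{32}\rho<\bar x_1$, and every sequence of NE converges to the SO.

For $T=2$, its stationary law is $(35,56,24,3)/118$. Hence $\sigma=\frac{83}{118}\rho>\bar x_1$. Along the undominated trajectory, an ordered NE and an NE at $\bar x$ then coexist infinitely often. So the uniqueness claim in [1, Theorem 1] needs a refinement such as ours.

## V. Conclusions

For two resources and undominated play, time-invariant AC prices attain every Pareto-optimal compromise between equity and equality that a central planner could attain at the SO, from any initial wallets. The same holds for more resources with atomless weights and access restrictions. We have not treated finite prices for $m\ge3$, finite populations, or the boundary case $\sigma=\bar x_1$.

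## Appendix: Proofs of Section III

Let $D_t$ indicate that a player is willing. For fixed $W$, $P_t$, and $U_t$, it is nondecreasing in $K_t$. Put
$$X_t=\mathbf 1\{A_t=a\},\qquad d_t=l_b(x^t_b)-l_a(x^t_a).$$
Under a pair policy, the wallet evolves as
$$K_{t+1}=K_t+qP_t-X_t.\tag{5}$$

### A. Proof of Theorem 1

**Lemma 2.** *An affordable outcome is an NE if and only if*
$$X_t=D_t\ \text{ on }\{d_t>0\},\qquad X_t=0\ \text{ on }\{d_t<0\}.\tag{6}$$
*An NE is undominated if and only if $X_t\le D_t$.*

*Proof.* A participant with $K_t<1-q$ must choose $b$. Suppose that $K_t\ge1-q$, and consider any latency vector, with $d=l_b-l_a$.

If $d\le0$, the plan $y=e_b$ is feasible and optimal in (1) after either choice. Thus $c^b-c^a=dU_t$.

If $d>0$, the optimal plan after choosing $r$ has $\tau y_a=\min\{\tau,\tau q+K_t-p_r\}$. With $z=(\tau+1)q+K_t$, this gives
$$c^b-c^a=dU_t-d\bar u\big(\min\{\tau,z\}-\min\{\tau,z-1\}\big)=d\big(U_t-\bar u\gamma(K_t)\big).$$

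Since $U_t$ is atomless and independent of $(W,K_t)$, we have $U_t>0$ and $U_t\ne\bar u\gamma(K_t)$ a.s. For a willing player, $c^b-c^a$ therefore has the sign of $d$, and neither choice is dominated. For an unwilling player, $c^b<c^a$ when $d\ne0$ and $c^b=c^a$ when $d=0$, so $a$ is dominated. ∎

This proves the description of undominated NE. For existence and uniqueness, we use the potential of Beckmann et al. [7].

Let $n_{ab}$ be the $\tilde{\mathbb E}$-mass of willing players with pair $(a,b)$, and let $\zeta_{ab}\in[0,n_{ab}]$ be the part of it sent to $a$. The flow is affine in $\zeta$. The potential $\sum_r\int_0^{x_r}l_r(s)\,ds$ has derivative $l_a-l_b$ in $\zeta_{ab}$. Hence (6) is exactly the optimality condition for minimizing this convex function over the box of admissible $\zeta$. A minimizer exists, and its flow is unique because the potential is strictly convex in $x$.

Finally, $U_t$ is atomless, so each $\zeta_{ab}$ can be realized by sending to $a$ the willing players above an urgency threshold. This outcome does not anticipate. ∎

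### B. Proof of Lemma 1

For $m=2$, take $q=\pi_1$, which gives (2).

For $m\ge3$, write $f=\lambda^\top\pi$ with $\tilde{\mathbb E}[\pi(W)]=\nu$. We decompose $\pi(w)$ into two-point laws with the same mean, as is standard in Skorokhod embedding [8]. For $a<b$, set
$$q_{ab}=\Big[\frac{\lambda_b-f}{\lambda_b-\lambda_a}\Big]_0^1,\qquad \pi^{ab}=q_{ab}e_a+(1-q_{ab})e_b.$$
Let $Z=\sum_r\pi_r(f-\lambda_r)^+=\sum_r\pi_r(\lambda_r-f)^+$, and define Borel coefficients $\omega_{ab}(w)$ as follows.

- If $Z>0$ and $\lambda_a<f<\lambda_b$, put $\omega_{ab}=\pi_a\pi_b(\lambda_b-\lambda_a)/Z$.
- If $f=\lambda_r$, give the coefficient $\pi_r$ to one fixed pair containing $r$.
- Set all other coefficients to zero.

Comparing coordinates gives $\sum\omega_{ab}\pi^{ab}=\pi$, and hence $\sum\omega_{ab}=1$. Moreover, $\lambda^\top\pi^{ab}=f$ wherever $\omega_{ab}>0$.

We now use the Dvoretzky–Wald–Wolfowitz theorem [9]. It states that, given finitely many finite atomless measures $\mu_i$ and finitely many measurable functions $\omega_j\ge0$ summing to one, there is a measurable partition $(B_j)$ with $\mu_i(B_j)=\int\omega_j\,d\mu_i$ for all $i,j$. Apply it to the measures
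$$B\mapsto\tilde{\mathbb E}[\mathbf 1_B(W)\pi^{ab}_r(W)]\qquad\text{and}\qquad B\mapsto \mathbb P(W\in B,\ \omega_{ab}(W)=0).$$
Assign $(a,b,q_{ab})$ to the weights in $B_{ab}$. The first family of measures ensures that the weighted mean is $\nu$. The second ensures that $\omega_{ab}>0$ a.s. on $B_{ab}$, so the profile is $f$. ∎

### C. Proof of Theorem 2

Since the policy realizes $f$ and $P_t$ is independent of $W$, equation (5) gives
$$x^t-x^\star=\tilde{\mathbb E}\big[(K_t-K_{t+1})(e_a-e_b)\big].\tag{7}$$
Define the free wallet $K'_t$ as in Section III-D, now for any $m$. Let $D'_t$ be its willingness indicator and $x'^t$ its flow. Identities (5) and (7) also hold for the free process, with $D'_t$ in place of $X_t$.

The next lemma rests on the classical smoothing effect of laziness in Markov chains (cf. [10]). It requires no rationality of the prices.

**Lemma 3.** *Fix $q$ and $K'_0=k$. Put $B=\max\{k,\tau+1\}$, $\kappa=\sqrt{\rho/(1-\rho)}$, and $g(t)=\mathbb E[K'_t]$. Then $0\le K'_t\le B$, and*
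$$|g(t+1)-g(t)|\le\frac{\kappa B}{\sqrt{t+1}},\qquad |g(t+2)-2g(t+1)+g(t)|\le\frac{2\kappa^2B}{t+1}.$$

*Proof.* A participant holding at least $(\tau+1)(1-q)$ is willing, so her wallet does not grow. Any other participant ends the round with at most $(\tau+1)(1-q)+q\le\tau+1$. This proves the bound on $K'_t$.

The transition kernel is $(1-\rho)I+\rho Q$, where $Q$ describes one participation. Hence $g(t)=\sum_n\beta_t(n)h(n)$, where $\beta_t$ is the binomial law with parameters $(t,\rho)$ and $h(n)\in[0,B]$ is the expected wallet after $n$ participations. Now
$$\beta_{t+1}(n)-\beta_t(n)=\beta_{t+1}(n)\,\frac{n-(t+1)\rho}{(t+1)(1-\rho)}.$$
By Cauchy–Schwarz, $\|\beta_{t+1}-\beta_t\|_1\le\kappa/\sqrt{t+1}$, which gives the first estimate. The second follows from
$$\beta_{t+2}-2\beta_{t+1}+\beta_t=(\beta_{i+1}-\beta_i)*(\beta_{j+1}-\beta_j),$$
with $i=\lfloor t/2\rfloor$ and $j=\lceil t/2\rceil$. ∎

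Condition on $(W,K_0)$ in (7), and note that a wallet changes by at most one per round. Lemma 3 and dominated convergence give
$$\|x'^t-x^\star\|_1\le2\,\tilde{\mathbb E}\Big[\min\Big\{1,\frac{\kappa\max\{K_0,\tau+1\}}{\sqrt{t+1}}\Big\}\Big]\longrightarrow0.\tag{8}$$

*Step 1: only finitely many flows are unordered.* Let $G_t=K_t-K'_t$. Then $G_0=0$ and
$$G_{t+1}=G_t+D'_t-X_t,$$
so $G_t$ is an integer with $|G_t|\le t$. If $G_t=0$, then $X_t\le D_t=D'_t$. By induction, $G_t\ge0$ for all $t$, and consequently $D_t\ge D'_t$. Together with (6), this yields
$$d_t(X_t-D'_t)\ge0.\tag{9}$$

Let $\Delta=\lambda_b-\lambda_a>0$ and $\Phi_t=\tilde{\mathbb E}[\Delta G_t]\in[0,\Lambda t]$. We have $x^t-x'^t=\tilde{\mathbb E}[(X_t-D'_t)(e_a-e_b)]$. Using (9),
$$\begin{aligned}\Phi_t-\Phi_{t+1}&=\tilde{\mathbb E}[\Delta(X_t-D'_t)]\\&=\tilde{\mathbb E}[d_t(X_t-D'_t)]+(l(x^t)-\lambda)^\top(x^t-x'^t)\\&\ge M(x^t)-\Lambda\|x'^t-x^\star\|_1,\end{aligned}$$
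where $M(x)=(l(x)-\lambda)^\top(x-x^\star)$.

The function $M$ is continuous, and it is positive away from $x^\star$ because the latencies are strictly increasing. The unordered flows form a compact set that excludes $x^\star$, so $M\ge\eta$ on that set for some $\eta>0$. By (8), every sufficiently late unordered round lowers $\Phi$ by at least $\eta/2$.

In an ordered round, $X_t=D_t\ge D'_t$, so $\Phi$ does not increase. Since $\Phi\ge0$, there is a deterministic time $t_1$ from which all flows are ordered.

*Step 2: convergence of the flows.* For $t\ge t_1$, we have $X_t=D_t$. The wallets then follow the free process started from $K_{t_1}\le K_0+t_1$, and future draws are independent of $(W,K_{t_1})$. Applying (8) from time $t_1$ proves $x^t\to x^\star$ and part 2. Theorem 1 and continuity of $C$ give $\mathrm{PoA}_t\to1$. Lemma 3 also gives
$$\sup_tK_t\le\max\{K_0+t_1,\tau+1\}.\tag{10}$$

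*Step 3: convergence of the average latencies.* Put $\varepsilon_{r,s}=l_r(x^s_r)-\lambda_r$. By (5),
$$N_t\big(L_t-f(W)\big)=\sum_{s\le t}P_s\big(q\varepsilon_{a,s}+(1-q)\varepsilon_{b,s}\big)+\sum_{s\le t}(K_{s+1}-K_s)d_s.\tag{11}$$
Since $\varepsilon_{r,s}\to0$ and $d_s\to\Delta$, the right side equals $\Delta(K_{t+1}-K_0)+o(t)$. By (10), this is $o(t)$. As $N_t/t\to\rho$, we obtain $L_t\to f(W)$ a.s. The variances converge by dominated convergence, which completes part 1.

*Step 4: the rate of fairness.* Under the assumptions of part 3, the wallets are uniformly bounded. Equation (7) and Lemma 3, applied from time $t_1$, give
$$\|x^s-x^\star\|_1=O(s^{-1/2}),\qquad\|x^{s+1}-x^s\|_1=O(s^{-1}),\qquad\sum_{s\le t}(x^s-x^\star)=O(1).$$
The last estimate holds because (7) telescopes. Taylor's formula now shows that each of
$$\sum_{s\le t}\varepsilon_{r,s},\qquad\sum_{s\le t}\varepsilon_{r,s}^2,\qquad\sum_{s\le t}|\varepsilon_{r,s+1}-\varepsilon_{r,s}|$$
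is $O(\log t)$.

Conditionally on $W$, the first sum in (11) therefore has mean and variance $O(\log t)$. The second sum is $O(\log t)$ by summation by parts. These bounds are uniform in $W$. The event $N_t<\rho t/2$ is independent of $W$ and has exponentially small probability, and $|L_t-f(W)|\le\Lambda$ always. Hence, uniformly in $W$,
$$\mathbb E\big[(L_t-f(W))^2\mid W\big]=O(\log^2t/t^2).$$
The standard deviations of two variables differ by at most their $L^2$ distance. Part 3 follows, using $\mathbb E[W^{-2}]<\infty$ for inequality. ∎

### D. Proof of Theorem 3

Write $V(f)=(\operatorname{Var}[f(W)],\operatorname{Var}[f(W)/W])$. Inequalities between such pairs are coordinatewise.

**Lemma 4.** *Let $g_n:\mathbb R_{>0}\to\mathbb R^m_{\ge0}$ be uniformly bounded Borel functions with $\mathbf 1^\top g_n(W)\to1$ in $L^1$ and $\tilde{\mathbb E}[g_n(W)]\to\nu$. Then there is $f\in\mathcal L$ such that $V(f)\le\liminf V(\lambda^\top g_n)$ along a subsequence.*

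*Proof.* Take a subsequence converging weak-$*$ in $L^\infty$ of the law of $W$, with limit $\pi$. Then $\pi\in\Sigma$ a.s., and $\tilde{\mathbb E}[\pi(W)]=\nu$ because $W\in L^1$. Put $f=\lambda^\top\pi$. Since $1/W\in L^2$, the variables $\lambda^\top g_n(W)$ and $\lambda^\top g_n(W)/W$ converge weakly in $L^2$ to $f(W)$ and $f(W)/W$. Variance is convex and continuous on $L^2$, hence weakly lower semicontinuous. ∎

*Existence and uniqueness.* Applying Lemma 4 to a minimizing sequence gives a minimizer. If $f$ and $g$ are both minimizers, the parallelogram identity gives $J_\alpha(f-g)=0$. Thus $f-g$ is a constant or a multiple of $w$. Since $\tilde{\mathbb E}[(f-g)(W)]=0$, it vanishes.

*Form of the minimizer.* Write $f_\alpha=\lambda^\top\pi^\star$ with $\tilde{\mathbb E}[\pi^\star(W)]=\nu$. The value function
$$\nu'\mapsto\inf\{J_\alpha(\lambda^\top\pi):\tilde{\mathbb E}[\pi(W)]=\nu'\}$$
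is finite and convex on $\Sigma$. It has a subgradient at the relative interior point $\nu$. Consequently, for some $\xi\in\mathbb R^m$, the map $\pi^\star$ minimizes
$$J_\alpha(\lambda^\top\pi)+\mathbb E[W\xi^\top\pi(W)]$$
over all Borel maps $\pi$ into $\Sigma$. The functional
$$\mathbb E\Big[\alpha(\lambda^\top\pi(W)-u)^2+(1-\alpha)(\lambda^\top\pi(W)/W-v)^2+W\xi^\top\pi(W)\Big]$$
is at least as large, with equality at $\pi^\star$. So $\pi^\star$ minimizes it too.

Let $\psi(z)=\min\{\xi^\top\pi:\pi\in\Sigma,\ \lambda^\top\pi=z\}$. This is the lower convex envelope of the points $(\lambda_r,\xi_r)$, and interpolating between its vertices gives a Borel choice of minimizer. Denote its slope on $(\lambda_r,\lambda_{r+1})$ by $-2c_r$, so that $c_1\ge\dots\ge c_{m-1}$.

The last functional can be minimized separately at each weight. Therefore, for almost every weight $w$, the value $f_\alpha(w)$ minimizes the strictly convex function
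$$z\mapsto\alpha(z-u)^2+(1-\alpha)(z/w-v)^2+w\psi(z)$$
on $[\lambda_1,\lambda_m]$. On $(\lambda_r,\lambda_{r+1})$, its derivative is
$$2\big(\alpha+(1-\alpha)w^{-2}\big)\big(z-z_r(w)\big).$$
Since $z_1(w)\ge\dots\ge z_{m-1}(w)$, the minimizer is (3).

*The converse for $m=2$.* Let $f=[z_1]_{\lambda_1}^{\lambda_2}$ satisfy the three stated equations, and let $g\in\mathcal L$. Omitting the argument $W$, convexity gives
$$\begin{aligned}\tfrac12\big(J_\alpha(g)-J_\alpha(f)\big)&\ge\mathbb E\big[\big(\alpha(f-u)+(1-\alpha)(f/W-v)/W\big)(g-f)\big]\\&=\mathbb E\big[(\alpha+(1-\alpha)W^{-2})(f-z_1)(g-f)\big]+c_1\mathbb E[W(g-f)].\end{aligned}$$
The last term is zero by feasibility. The preceding term is nonnegative because $f$ is the projection of $z_1$ onto $[\lambda_1,\lambda_2]$. This proves part 1.

*Attainment.* Part 2 follows from Lemma 1 and Theorem 2.

*The lower bound.* Consider any outcomes with $x^t\to x^\star$. Set $e_0=0$ and
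$$F_t=\frac1{\rho(t+1)}\sum_{s\le t}e_{A_s}.$$
These vectors are uniformly bounded, and $\tilde{\mathbb E}[F_t]\to\nu$. Since $N_t/t\to\rho$ and $l(x^t)\to\lambda$, we have $\mathbf 1^\top F_t\to1$ and $L_t-\lambda^\top F_t\to0$ a.s. By dominated convergence, the last difference tends to zero in $L^2$, also after division by $W$.

Put $g_t(W)=\mathbb E[F_t\mid W]$. Conditioning does not increase variance, so
$$V(\lambda^\top g_t)\le(\mathrm{InEqt}_t^2,\mathrm{InEql}_t^2)+o(1).$$
By Lemma 4, every limit point of the bounded sequence $(\mathrm{InEqt}_t^2,\mathrm{InEql}_t^2)$ lies in
$$\mathcal S=\{s\in\mathbb R^2:s\ge V(f)\text{ for some }f\in\mathcal L\}.$$
This proves part 3.

*The frontier.* By Lemma 1 and Theorem 2, each $V(f)$ with $f\in\mathcal L$ is attained as a limit. The Pareto-minimal limits, after squaring, are therefore the minimal points of $\mathcal S$. This set is convex and closed under increasing either coordinate. A minimal point $V(f)$ thus has a supporting line with normal $(\alpha,1-\alpha)$ for some $\alpha\in[0,1]$, and then $f=f_\alpha$. Conversely, $V(f)\le V(f_\alpha)$ implies $f=f_\alpha$ by uniqueness, so each $V(f_\alpha)$ is minimal. ∎

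### E. Proof of Theorem 4

If an NE had $l_1>l_2$, then (6) would give $x^t_1=0$. This contradicts $l_1(0)\le\lambda_1<\lambda_2\le l_2(\rho)$. Every NE is therefore either ordered or a *tie*, with flow $\bar x$.

Let $Y_t=P_t\mathbf 1\{K_t\ge1-q\}$, and define $Y'_t$ in the same way from the free wallet. At a tie, every affordable choice is a best response. Splitting players by urgency, we see that a tie NE exists at time $t$ if and only if
$$\tilde{\mathbb E}[Y_t]\ge\bar x_1.\tag{12}$$
The gap $G_t=K_t-K'_t$ is still an integer with $|G_t|\le t$, but it may now be negative.

*Step 1: if $\sigma<\bar x_1$, only finitely many ties are played.* In an ordered round, $X_t=D_t$, and monotonicity of willingness gives $G_{t+1}^+\le G_t^+$. We claim that in every round
$$G_{t+1}^+-G_t^+\le Y'_t-X_t.$$
If $G_t\ge1$, the left side is $D'_t-X_t$, and $D'_t\le Y'_t$. If $G_t\le0$, then $X_t\le Y_t\le Y'_t$, so the left side is at most $(Y'_t-X_t)^+=Y'_t-X_t$. This proves the claim.

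At a tie, $\tilde{\mathbb E}[X_t]=\bar x_1$. Every sufficiently late tie therefore lowers the finite, nonnegative quantity $\tilde{\mathbb E}[G_t^+]$ by at least $(\bar x_1-\sigma)/2$. Only finitely many ties can occur.

*Step 2: if only finitely many ties are played, then $\tilde{\mathbb E}[Y_t-Y'_t]\to0$.* If $q=1$, then $Y_t=Y'_t=P_t$. Suppose that $q<1$. After the last tie, both wallets follow the free rule. By Lemma 3, they are bounded by some finite, player-dependent $B$. Also, $|G_t|$ is nonincreasing.

Call a round *urgent* if $P_t=1$ and $U_t>\bar u$. This has positive probability, so a.s. urgent runs of every length occur infinitely often. In an urgent round, a wallet pays for resource 1 whenever it can. While $G_t\ne0$, the larger wallet holds at least one unit and can pay. The smaller wallet cannot pay more than $B/(1-q)$ times in a row. Each longer urgent run therefore lowers a nonzero $|G_t|$ by at least one.

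Hence $G_t=0$ eventually, a.s. Dominated convergence proves the claim of this step.

*Step 3: conclusion.* Suppose that $\sigma<\bar x_1$. By Steps 1 and 2, condition (12) eventually fails. From then on, every NE is ordered and satisfies $X_t=D_t$, so the NE is unique. Steps 2–4 of the proof of Theorem 2 use only that all late flows are ordered, and they apply unchanged.

Suppose that $\sigma>\bar x_1$. Either infinitely many ties are played, or Step 2 shows that (12) holds infinitely often. In both cases, a tie NE exists at infinitely many times. ∎
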